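# The nonsmooth maximum principle under feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adjoint equation of Clarke's nonsmooth maximum principle changes when the control is modified by feedback. We ask what the principle asserts when it is imposed for every Lipschitz feedback, that is, every Lipschitz selection of the convexified velocity sets that generates the given trajectory. We answer this for regular endpoint data and matched systems, whose nonsmooth terms act in directions spanned by the control, under one-sided differentiability hypotheses that hold for semialgebraic data. Apart from a singular abnormal case, the resulting condition is equivalent to the absence of first-order descent directions. It implies both the Euler form of the maximum principle and the Euler inclusion. For smooth dynamics with unconstrained controls and a Lipschitz running cost, linear feedback already recovers the Euler form. A piecewise linear example shows that the matching hypothesis cannot be omitted.

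**Keywords:** optimal control, maximum principle, nonsmooth analysis, feedback, Euler adjoint equation.

## 1. Introduction

### Three adjoint equations

For Lipschitz data the maximum principle comes with several inequivalent adjoint equations. We begin by recalling the three that appear in Clarke and de Pinho (2009). The problem (P) is to minimize $\ell(x(a),x(b))$ subject to

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad (x(a),x(b))\in S,$$

where $x(t)\in\mathbb R^n$. Throughout, $f$ is measurable in $t$ and locally Lipschitz in $(x,u)$, the multifunction $U$ is measurable with closed values in $\mathbb R^m$, $\ell$ is locally Lipschitz, and $S$ is closed. We write $\partial_C$ and $N^C$ for Clarke's generalized gradient and normal cone, $N^L$ for the limiting normal cone, and $\mathbb B$ for the closed unit ball.

We fix an admissible process $(x_*,u_*)$, not necessarily optimal. A *tube* is a set $\{(t,x):|x-x_*(t)|\le\epsilon\}$ with $\epsilon>0$. We always assume that **$\ell$ and $S$ are regular** at $(x_*(a),x_*(b))$ in the sense of Clarke (1983), as smooth or convex data are. Their limiting and convexified constructs at that point then coincide, and are denoted $\partial\ell$ and $N_S$. The directional derivative and tangent cone there are denoted $\ell'$ and $T_S$.

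**Definition 1** A **multiplier** is a pair $(p,\lambda_0)\neq(0,0)$, with $p$ absolutely continuous and $\lambda_0\ge0$, that satisfies the transversality condition $[T]$ and the Weierstrass condition $[W]$:

$$(p(a),-p(b))\in\lambda_0\partial\ell+N_S,$$
$$\langle p(t),f(t,x_*(t),u)-x_*'(t)\rangle\le0\quad\forall u\in U(t),\ \text{a.e.}$$

We quote the known theorems only in the generality we need.

**Theorem 1** *(Clarke, 1976) Suppose that $(x_*,u_*)$ is optimal among the admissible processes lying in some tube, and that $f$ is Lipschitz in $x$ there, with a constant independent of $t$ and of $u\in U(t)$. Then some multiplier satisfies the adjoint equation $[A]$:*

$$-p'(t)\in\partial_C\langle p(t),f(t,\cdot,u_*(t))\rangle(x_*(t))\quad\text{a.e.}$$

**Theorem 2** *(de Pinho and Vinter, 1995; Clarke and de Pinho, 2009) Under the same hypotheses, some multiplier satisfies the Euler adjoint equation $[EA]$:*[^1]

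$$(-p'(t),0)\in\partial_C\langle p(t),f(t,\cdot,\cdot)\rangle(x_*(t),u_*(t))-\{0\}\times N^C_{U(t)}(u_*(t))\quad\text{a.e.}$$

[^1]: The auxiliary map $u/(1+|u|^2)$ in the 2009 proof is one-to-one on the unit ball, though not globally. This suffices for the statement given here: use the control sets $U(t)\cap(u_*(t)+j\mathbb B)$, rescaled to the unit ball, and let $j\to\infty$.

The third form concerns dynamics $x'\in F(t,x)$. We write $G(t)$ for the graph of $F(t,\cdot)$, and read $[W]$ as a maximum over $F(t,x_*(t))$.

**Theorem 3** *(Clarke, 2005) Let $F$ be measurable, with nonempty closed convex values, and Lipschitz in $x$ with a constant independent of $t$. If $x_*$ is optimal among the admissible trajectories with $|x-x_*|\le1$ and $|x'-x_*'|\le1$ a.e., then some multiplier satisfies the Euler inclusion $[E]$:*

$$p'(t)\in\operatorname{co}\{\omega:(\omega,p(t))\in N^L_{G(t)}(x_*(t),x_*'(t))\}\quad\text{a.e.}$$

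Theorems 1 and 2 are known to be independent tests. In particular, de Pinho and Vinter (1995) showed that the normal form of Theorem 2 is sufficient for optimality in convex problems, while that of Theorem 1 is not. The Euler form has since been extended to state and mixed constraints; see de Pinho, Ferreira and Fontes (2005), Clarke and de Pinho (2010), and Li and Ye (2016).

### Changing the control by feedback

When $U=\mathbb R^m$, the substitution $u=v+K(t)(x-x_*(t))$ changes neither the trajectories nor their cost. It also preserves $[EA]$. It does not preserve $[A]$, because it changes what is held fixed when differentiating in $x$. Thus Theorem 1 provides a whole family of tests, of which $[A]$ is only one. Our question is how much the whole family asserts, and in particular whether it contains Theorems 2 and 3.

From now on, $F(t,x):=\overline{\operatorname{co}}\,f(t,x,U(t))$.

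**Definition 2** A **feedback** is a map $g(t,x)$ on a tube, measurable in $t$ and Lipschitz in $x$ with a constant independent of $t$, such that for almost every $t$

$$g(t,x)\in F(t,x),\qquad g(t,x_*(t))=x_*'(t).$$

We call $x_*$ a **feedback extremal** if for every feedback $g$ some multiplier, which may depend on $g$, satisfies $[A_g]$:

$$-p'(t)\in\partial_C\langle p(t),g(t,\cdot)\rangle(x_*(t))\quad\text{a.e.}$$

If the sets $f(t,x,U(t))$ are closed and convex, the system $(1-\theta)f+\theta g$, with the additional control $\theta\in[0,1]$, has the same trajectories as $f$. Theorem 1 then shows that a minimizer is a feedback extremal.

This necessary condition goes back to Kaśkosz and Łojasiewicz (1985). For nonconvex velocity sets, see Zhu (1996). It is discussed alongside the Hamiltonian inclusion by Loewen and Vinter (1987) and by Kaśkosz and Łojasiewicz (1992). We know of no earlier result that characterizes feedback extremals or derives $[EA]$ for them.

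### The feedback principle for matched systems

**Definition 3** The system is **matched** if the sets $U(t)$ lie in a fixed open ball, and for $u$ in that ball and $(t,x)$ in a tube we have

$$f(t,x,u)=f_0(t,x)+B(t,x)\varphi(t,x,u).$$

Here $\varphi$ takes values in $\mathbb R^d$, the three maps are measurable in $t$, and there are constants $k,\rho>0$ such that for almost every $t$:

- $f_0$, $B$, $\varphi$ are bounded by $k$ and $k$-Lipschitz in $(x,u)$, and $f_0$, $B$ are $C^1$ in $x$;
- $|B(t,x)\eta|\ge\rho|\eta|$ for all $\eta\in\mathbb R^d$;
- the set $\Phi(t,x):=\overline{\operatorname{co}}\,\varphi(t,x,U(t))$ contains a closed ball of radius $2\rho$ when $x=x_*(t)$.

The dimension $d$ may depend measurably on $t$ without affecting the proofs. The name is borrowed from the matching condition of sliding mode control (Draženović, 1969). Subject to the stated bounds, the definition covers:

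- systems whose convexified velocity sets have interior ($B=I$);
- fully actuated mechanical systems with nonsmooth forces;
- smooth control-affine systems with independent control fields, a control set with interior, and any Lipschitz running cost $L$. Here $\varphi=(u,L+\sigma)$, with a slack control $\sigma\in[0,1]$.

By absorbing a term in $f_0$ and enlarging $k$, we arrange that $\varphi(t,x_*(t),u_*(t))=0$. We put $A(t):=D_xf_0(t,x_*(t))$, $B_*(t):=B(t,x_*(t))$, and

$$D(t,\xi):=\Big\{\eta:\ \lim_{s\downarrow0}s^{-1}\operatorname{dist}\big(s\eta,\Phi(t,x_*(t)+s\xi)\big)=0\Big\}.$$

We say that $\Phi$ is **derivable** if, for almost every $t$, replacing $\lim$ by $\liminf$ gives the same sets.

**Definition 4** An arc $\xi$ is a **descent direction** if

$$(\xi(a),\xi(b))\in T_S,\qquad \ell'(\xi(a),\xi(b))<0,$$

and, for some bounded measurable $\eta$ and some $\delta>0$,

$$\xi'(t)=A(t)\xi(t)+B_*(t)\eta(t),\qquad \eta(t)+\delta\mathbb B\subset D(t,\xi(t))\quad\text{a.e.}$$

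**Definition 5** A **singular multiplier** is a nonzero arc $p$ with $(p(a),-p(b))\in N_S$ such that $-p'=A^Tp$ and $B_*^Tp=0$ a.e.

There is no singular multiplier if $d=n$, if one endpoint is free, or if the linear system $(A,B_*)$ is controllable on $[a,b]$.

**Theorem 4** *Let the system be matched, and let $\ell$ and $S$ be regular.*

*(a) If $\varphi(t,\cdot,\cdot)$ has one-sided directional derivatives at $(x_*(t),u_*(t))$ for almost every $t$, and $x_*$ is a feedback extremal, then some multiplier satisfies $[EA]$.*

*(b) If $\Phi$ is derivable, then $x_*$ is a feedback extremal if and only if there is a singular multiplier or there is no descent direction. In that case some multiplier satisfies $[E]$.*

*(c) If $\Phi$ is derivable and $S=\{x_0\}\times\mathbb R^n$, then $x_*$ is a feedback extremal if and only if*

$$\liminf\ \frac{\ell(x_0,x(b))-\ell(x_0,x_*(b))}{\|x'-x_*'\|_1}\ \ge\ 0,\tag{1}$$

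*where the lower limit is taken as $\|x'-x_*'\|_1\to0$ over the trajectories $x\ne x_*$ of $F$ with $x(a)=x_0$.*

Both differentiability hypotheses hold when $\varphi(t,\cdot,\cdot)$ and $U(t)$ are semialgebraic for each $t$, since a bounded semialgebraic function of $s$ has a limit as $s\downarrow0$.

In the setting of (c), the feedback principle is therefore complete at first order: whenever (1) fails, the adjoint equation $[A_g]$ of a single feedback detects the failure. The proof exhibits that feedback.

Consider, for instance, autonomous linear dynamics with independent control fields, a compact convex control set with interior, and finite convex costs. Along a process with zero slack, the graph of $\Phi$ coincides locally with a convex set, so $\Phi$ is derivable. Moreover (1) is equivalent to optimality. With fixed initial and free terminal point, feedback extremality is thus necessary and sufficient, which removes the defect of Theorem 1 found by de Pinho and Vinter.

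The linearized inclusion of Definition 4 is of the kind used by Frankowska (1985, 1987). Our feedback is a dynamic counterpart of the exhaustive families of upper convex approximations in Demyanov and Rubinov (1995).

### Linear feedback

When only the running cost is nonsmooth and the control is free, linear substitutions suffice to recover $[EA]$, with no differentiability of that cost. Add $\int_a^bL(t,x,u)\,dt$ to the cost of (P), where $L$ is measurable in $t$ and locally Lipschitz in $(x,u)$. As usual, $\langle p,f\rangle-\lambda_0L$ then replaces $\langle p,f\rangle$ in $[W]$, $[A]$ and $[EA]$.

**Theorem 5** *Let $U(t)=\mathbb R^m$, let $f$ be $C^1$ in $(x,u)$, and let $\ell$ and $S$ be regular. Suppose that $f$ and $L$ are $k$-Lipschitz on a ball about $(x_*(t),u_*(t))$, with $k$ and the radius independent of $t$. Suppose that, for every bounded measurable matrix function $K$, the problem obtained by substituting $u=v+K(t)(x-x_*(t))$ has a multiplier satisfying $[A]$. Then the original problem has a multiplier satisfying $[EA]$.*

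*Conversely, if $L(t,\cdot,\cdot)$ is regular at $(x_*(t),u_*(t))$ a.e., a multiplier satisfying $[EA]$ satisfies $[A]$ after every such substitution.*

The two theorems are proved in Sections 2 and 3. Section 4 shows that feedback can give strictly more than $[A]$ and $[EA]$ together, and that Theorem 4(a) fails for unmatched systems.

## 2. Proof of Theorem 4

**A.** We start with some convex geometry. We usually suppress $t$, and write $\Phi(z)$ and $\varphi(z,u)$ for the values at $x=x_*(t)+z$. The map $\Phi$ is $k$-Lipschitz, with compact convex values, and $0\in\Phi(0)$.

Choose a measurable $e(t)$ with $e+2\rho\mathbb B\subset\Phi(0)$; then $|e|\le k$. Comparing support functions gives $e+\rho\mathbb B\subset\Phi(z)$ for $|z|\le\rho/k$. We shrink the tube so that this holds throughout it. Then

$$\operatorname{dist}(y,\Phi(z))\le\rho\theta,\quad 0\le\theta\le1\quad\Longrightarrow\quad(1-\theta)y+\theta e\in\Phi(z).\tag{2}$$

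Indeed, write $y=y_0+\theta y_1$ with $y_0\in\Phi(z)$ and $|y_1|\le\rho$. The point in question is $(1-\theta)y_0+\theta(e+(1-\theta)y_1)$.

The sets $D(\xi)$ have the following properties:

$$D(\xi)+\alpha\Phi(0)\subset D(\xi)\quad(\alpha\ge0),\tag{3}$$
$$D(\xi)+(k/\rho)|\xi-\tilde\xi|\,e\subset D(\tilde\xi),\tag{4}$$
$$\eta\in\operatorname{int}D(\xi)\ \Longrightarrow\ s\eta\in\Phi(s\xi)\ \text{ for all small }s\ge0.\tag{5}$$

For (3), let $\eta\in D(\xi)$ and $w\in\Phi(0)$. Combine points $s\eta+o(s)$ and $w+o(1)$ of $\Phi(s\xi)$ with weights $1-\alpha s$ and $\alpha s$. For (4), apply (2) with $z=s\tilde\xi$, $y=s\eta$ and $\rho\theta=sk|\xi-\tilde\xi|+\operatorname{dist}(s\eta,\Phi(s\xi))$. For (5), take a simplex with vertices in $D(\xi)$ that has $\eta$ in its interior. Its vertices are limits of points of the convex sets $s^{-1}\Phi(s\xi)$, so these sets eventually contain $\eta$.

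For an arc $p$ we always write $q:=B_*^Tp$. Condition $[W]$ says that $\langle q,w\rangle\le0$ for all $w\in\Phi(0)$. It therefore implies

$$\langle q,e\rangle\le-2\rho|q|,\qquad\langle q,\eta\rangle\le k|q||\xi|\quad\forall\eta\in D(\xi).\tag{6}$$

**B.** We have $F=f_0+B\Phi$, and $B$ is uniformly injective. Hence the feedbacks are exactly the maps $g=f_0+B\psi$, where $\psi$ is measurable in $t$, uniformly Lipschitz in $z$, and satisfies $\psi(z)\in\Phi(z)$ and $\psi(0)=0$.

A product of two Lipschitz functions that vanish at a point has strict derivative zero there. Applying this to $(B-B_*)\psi$ and $(B-B_*)\varphi$ gives

$$\begin{aligned}\partial_C\langle p,g\rangle(x_*)&=A^Tp+\partial_C\langle q,\psi\rangle(0),\\ \partial_C\langle p,f\rangle(x_*,u_*)&=(A^Tp,0)+\partial_C\langle q,\varphi\rangle(0,u_*).\end{aligned}\tag{7}$$

In particular a singular multiplier, with $\lambda_0=0$, is a multiplier satisfying $[EA]$ and every $[A_g]$.

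**C.** We claim that *if a feedback extremal has a descent direction, then it has a singular multiplier.*

Let $\xi,\eta,\delta$ be as in Definition 4. Put $\psi_0(z):=\varphi(z,u_*)$ and

$$I:=\{t:|\xi(t)|>\delta/(4k)\}.$$

For $t\notin I$ we take $\psi:=\psi_0$. For $t\in I$ we set

$$\beta:=\frac{\delta}{2k},\qquad\tilde\eta:=\eta-\beta e,\qquad Mz:=\frac{\langle\xi,z\rangle}{|\xi|^2}\,\tilde\eta,\qquad\Delta(z):=\operatorname{dist}(z,\mathbb R_+\xi).$$

Then $\tilde\eta\in\operatorname{int}D(\xi)$, and there is a constant $C$ with $|M|+k\le\rho C$ on $I$. Define

$$\psi_1(z):=(1-C\Delta(z))\,Mz+C\Delta(z)\,e.$$

This map follows $\tilde\eta$ along the ray through $\xi$, and moves toward the interior point $e$ away from that ray.

Let $s\xi$ be the point of the ray nearest to $z$, so that $s|\xi|\le|z|$. For small $z$, (5) gives $M(s\xi)=s\tilde\eta\in\Phi(s\xi)$, whence

$$\operatorname{dist}(Mz,\Phi(z))\le(|M|+k)\Delta(z)\le\rho C\Delta(z).$$

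By (2), $\psi_1(z)\in\Phi(z)$ on some ball $|z|\le r(t)$ within the tube. We take for $r(t)$ the largest such radius of the form $1/j$. It is measurable, since the inclusion can be tested on a countable dense set.

Now put $\chi(z):=\min\{1,(2-2|z|/r(t))^+\}$ and

$$\psi:=\chi\psi_1+(1-\chi)\psi_0.$$

By convexity, $\psi(z)\in\Phi(z)$. On the ball of radius $r(t)$, the maps $\psi_0,\psi_1$ are uniformly Lipschitz and vanish at $0$, so $|\psi_1-\psi_0|$ is at most a fixed multiple of $r(t)$. Thus $\psi$ has a Lipschitz constant independent of $t$, and $g:=f_0+B\psi$ is a feedback.

Let $(p,\lambda_0)$ be a multiplier satisfying $[A_g]$. By (7), $-p'=A^Tp+\omega$ with $\omega\in\partial_C\langle q,\psi\rangle(0)$.

For $t\in I$, the term $\Delta(z)Mz$ has strict derivative zero at $0$. Hence $\omega=M^Tq+C\langle q,e\rangle\zeta$ for some subgradient $\zeta$ of the convex function $\Delta$ at $0$. Since $\langle\zeta,\xi\rangle\le\Delta(\xi)=0$, (6) yields

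$$\langle\omega,\xi\rangle\ge\langle q,\tilde\eta\rangle\ge\langle q,\eta\rangle+2\beta\rho|q|.$$

For $t\notin I$ we have $|\omega|\le k|q|$. Applying (6) on the ball $\eta+\delta\mathbb B$ gives $\langle q,\eta\rangle+\delta|q|\le k|q||\xi|$. Therefore

$$\langle\omega,\xi\rangle-\langle q,\eta\rangle\ge(\delta-2k|\xi|)|q|\ge\delta|q|/2.$$

So for some constant $c>0$ we have, almost everywhere,

$$\frac{d}{dt}\langle p,\xi\rangle=\langle q,\eta\rangle-\langle\omega,\xi\rangle\le-c|q|.$$

Integrating and using $[T]$, we obtain

$$c\int_a^b|q|\,dt\le\langle p(a),\xi(a)\rangle-\langle p(b),\xi(b)\rangle\le\lambda_0\,\ell'(\xi(a),\xi(b)).$$

Since $\ell'(\xi(a),\xi(b))<0$, this forces $\lambda_0=0$ and $q=0$ a.e. Then $\omega=0$ and $p$ is a singular multiplier, as claimed.

**D.** We next show how the absence of descent directions produces multipliers. Assume that there is no descent direction.

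Let $V(t)\subset\mathbb B$ be measurable, closed and convex, with $0\in V(t)$. Let $\gamma(t,\xi,v)$ be measurable in $t$ and uniformly Lipschitz in $(\xi,v)$, with

$$\gamma(t,0,0)=0,\qquad\gamma(t,\xi,v)\in D(t,\xi)\quad\forall\xi\in\mathbb R^n,\ v\in V(t).\tag{8}$$

Consider the problem (Q), with state $(\xi,\alpha)\in\mathbb R^n\times\mathbb R$, of minimizing

$$\max\{\ell'(\xi(a),\xi(b)),\,-\alpha(a)\}$$

subject to $(\xi(a),\xi(b))\in T_S$ and

$$\xi'=A\xi+B_*\big(\gamma(t,\xi,v)+w+\alpha e\big),\qquad\alpha'=0,\qquad v\in V(t),\quad w\in\Phi(0).$$

A process of negative cost would have $\alpha>0$. The function $\eta:=\gamma+w+\alpha e$ would be bounded, and (3) would give $\eta+2\rho\alpha\mathbb B\subset D(\xi)$. Then $\xi$ would be a descent direction. Hence the zero process solves (Q).

Theorem 2 provides an adjoint arc $(p,p_\alpha)$ and a cost multiplier $\mu$. Transversality gives, for some $\theta\in[0,1]$,

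$$(p(a),-p(b))\in\mu\theta\,\partial\ell+N_S,\qquad p_\alpha(a)=-\mu(1-\theta),\qquad p_\alpha(b)=0.$$

The Euler adjoint equation gives $-p_\alpha'=\langle q,e\rangle$ and

$$(-p'-A^Tp,\,0)\in\partial_C\langle q,\gamma(t,\cdot,\cdot)\rangle(0,0)-\{0\}\times N^C_{V(t)}(0).\tag{9}$$

The Weierstrass condition, taken with $v=0$, gives $[W]$.

Set $\lambda_0:=\mu\theta$. If $p\equiv0$ and $\lambda_0=0$, then $p_\alpha\equiv0$, so $\mu(1-\theta)=0$ and $\mu=0$, which is excluded. Thus $(p,\lambda_0)$ is a multiplier for (P) satisfying (9).

**E.** We apply step D to two choices of $\gamma$. Both use the following observation. Let $h$ be a Lipschitz function with $h(0)=0$, and let $h_\infty(y)=\lim h(s_jy)/s_j$ for all $y$, where $s_j\downarrow0$. By the definition of the generalized directional derivative, $h_\infty(y+y')-h_\infty(y)\le h^\circ(0;y')$ for all $y,y'$. Consequently

$$\partial_Ch_\infty(0)\subset\partial_Ch(0).\tag{10}$$

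To prove (a), steps B and C allow us to assume that there is no descent direction. Let $\gamma(t,\xi,v)$ be the derivative of $\varphi$ at $(0,u_*)$ in the direction $(\xi,v)$. Let $V(t)$ be the intersection of $\mathbb B$ with the Clarke tangent cone to $U(t)$ at $u_*(t)$. This is measurable (Rockafellar and Wets, 1998, Theorem 14.26), and $N^C_{V(t)}(0)=N^C_{U(t)}(u_*(t))$.

For $v\in V(t)$ there are points $u_s=u_*+sv+o(s)$ of $U(t)$, and $\varphi(s\xi,u_s)=s\gamma(t,\xi,v)+o(s)$. This verifies (8). Now (9), (10) and (7) give $[EA]$, and (a) is proved.

In the equivalence of (b), step C gives one implication. For the other, step B allows us again to assume that there is no descent direction. Let $g=f_0+B\psi$ be a feedback, and extend $\psi(t,\cdot)$ to $\mathbb R^n$ by radial projection.

The maps $\xi\mapsto j\psi(t,\xi/j)$ vanish at $0$ and share a Lipschitz constant, so they lie in a compact metric space for locally uniform convergence. Their cluster points form a measurable multifunction of $t$ with nonempty closed values (Aubin and Frankowska, 1990, Chapter 8). Let $\gamma(t,\cdot)$ be a measurable selection, and take $V(t)=\{0\}$. Derivability gives (8). Then (9), (10) and (7) give $[A_g]$, so $x_*$ is a feedback extremal.

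**F.** We turn to $[E]$, still assuming derivability. Let $\Gamma(t)$ be the contingent cone to $G(t)$ at $(x_*(t),x_*'(t))$. It is closed and measurable. Since $F=f_0+B\Phi$, with $B$ uniformly injective and $\Phi$ Lipschitz and derivable, $\Gamma(t)$ is the graph of

$$F'(t,\xi):=A\xi+B_*D(t,\xi).$$

If $\kappa$ is a Lipschitz constant for $F$, passing to the limit in difference quotients shows that $F'$ is $\kappa$-Lipschitz too. Its values are nonempty, closed and convex. By (3),

$$F(t,x_*)-x_*'\subset F'(t,0).\tag{11}$$

We also have $N^L_{\Gamma(t)}(0,0)\subset N^L_{G(t)}(x_*,x_*')$ (Rockafellar and Wets, 1998, Proposition 6.27).

For a singular multiplier, $(-A^Tp,p)$ is orthogonal to $\Gamma(t)$, so $[E]$ holds.

Suppose instead that there is no descent direction, and replace the dynamics of (Q) by

$$\xi'\in F'(t,\xi)+\alpha B_*e,\qquad\alpha'=0.$$

If $\xi'$ is bounded, then $\xi'=A\xi+B_*\eta$ with $\eta$ bounded and $\eta-\alpha e\in D(\xi)$. As in step D, no such trajectory has negative cost, so Theorem 3 applies to the zero arc.

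In the variables $(\xi,\alpha,\xi',\alpha')$, the limiting normals at the origin to the graph of this inclusion have the form

$$(\omega,\,-\langle p,B_*e\rangle,\,p,\,p_\alpha),\qquad(\omega,p)\in N^L_{\Gamma(t)}(0,0).$$

Hence $p$ satisfies $[E]$, and $-p_\alpha'=\langle q,e\rangle$. Nontriviality and $[T]$ follow as in step D, and $[W]$ follows from (11). This completes the proof of (b).

**G.** In the setting of (c) there is no singular multiplier. By (b), we must show that (1) holds exactly when there is no descent direction.

Let $\xi$ be a descent direction, so that $\xi(a)=0$. Dominated convergence gives

$$\int_a^b\operatorname{dist}\big(x_*'+s\xi',F(t,x_*+s\xi)\big)\,dt=o(s).$$

Filippov's theorem (Aubin and Frankowska, 1990, Theorem 10.4.1) provides trajectories $x_s$ of $F$ starting at $x_0$ with $\|x_s'-x_*'-s\xi'\|_1=o(s)$. These violate (1).

Conversely, assume there is no descent direction. We first show that

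$$\ell'(0,\xi(b))\ge0\quad\text{for every trajectory $\xi$ of $F'$ with }\xi(a)=0.\tag{12}$$

Write $\xi'=A\xi+B_*\eta$, where $\eta\in D(\xi)$ is summable. Let $(\xi_j,\eta_j)$ equal $(\xi,\eta)$ where $|\eta|\le j$, and $(0,0)$ elsewhere. Solve

$$\zeta_j'=A\zeta_j+B_*\hat\eta_j,\qquad\zeta_j(a)=0,\qquad\hat\eta_j:=\eta_j+\Big(\frac k\rho|\zeta_j-\xi_j|+\frac1j\Big)e.$$

The function $\hat\eta_j$ is bounded, and $\hat\eta_j+(2\rho/j)\mathbb B\subset D(\zeta_j)$ by (4) and (3). Hence $\ell'(0,\zeta_j(b))\ge0$. By Gronwall's lemma $\zeta_j\to\xi$ uniformly, and (12) follows.

Now let $x_*'+y\in F(t,x_*+z)$. By (11) and the Lipschitz property,

$$\operatorname{dist}(y,F'(t,z))\le2\kappa|z|.\tag{13}$$

For fixed $t$ and $\varepsilon>0$ we also have, once $|z|$ is small enough,

$$\operatorname{dist}(y,F'(t,z))\le\varepsilon(|z|+|y|).\tag{14}$$

If $\varepsilon|y|\ge2\kappa|z|$, this follows from (13). Otherwise $(z,y)$ is small together with $z$. Its distance to the contingent cone $\Gamma(t)$ is then $o(|z|+|y|)$, and (14) follows because $F'$ is Lipschitz.

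Take trajectories $x_j=x_*+z_j$ of $F$ starting at $x_0$, with $0<s_j:=\|z_j'\|_1\to0$. Note that $\|z_j\|_\infty\le s_j$. The functions

$$s_j^{-1}\big[\operatorname{dist}(z_j',F'(t,z_j))-\varepsilon(|z_j|+|z_j'|)\big]^+$$

are bounded by $2\kappa$, by (13), and tend to zero a.e., by (14). Since $\varepsilon$ is arbitrary,

$$\int_a^b\operatorname{dist}(z_j',F'(t,z_j))\,dt=o(s_j).$$

By Filippov's theorem, $z_j$ lies within $o(s_j)$ of a trajectory of $F'$ starting at $0$. Since $\ell$ is Lipschitz and directionally differentiable, (12) now gives

$$\ell(x_0,x_j(b))-\ell(x_0,x_*(b))=\ell'(0,z_j(b))+o(s_j)\ge-o(s_j).$$

This is (1), and the proof is complete.

## 3. Proof of Theorem 5

**A.** In this section $A:=f_x$ and $B:=f_u$. These, the generalized directional derivative $L^\circ$, and $\partial_CL$ are all evaluated at $(t,x_*(t),u_*(t))$.

The substitution does not affect $[T]$ or $[W]$. It turns $[A]$ into

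$$-p'=(A+BK)^Tp-\lambda_0\zeta,\qquad\zeta\in\partial_C\big[L(t,x_*+\cdot\,,u_*+K\cdot)\big](0).\tag{15}$$

By the chain rule (Clarke, 1983, Theorem 2.3.10), the last set is contained in $\{\zeta_1+K^T\zeta_2:(\zeta_1,\zeta_2)\in\partial_CL\}$, with equality when $L$ is regular. Since $[EA]$ reads

$$(p'+A^Tp,\,B^Tp)\in\lambda_0\partial_CL,\tag{16}$$

the converse assertion of the theorem follows.

For the direct assertion, note that $[W]$ implies

$$\langle p,Bv\rangle\le\lambda_0L^\circ(0,v)\quad\forall v\in\mathbb R^m.\tag{17}$$

If some $K$ admits a multiplier with $\lambda_0=0$, then $B^Tp=0$ and (15) gives (16). We may therefore assume that every $K$ admits a multiplier with $\lambda_0=1$.

**B.** Put $\Lambda(t,w):=L(t,x_*,w)-L(t,x_*,u_*)$. Consider the problem of minimizing

$$J:=\ell'(\xi(a),\xi(b))+\int_a^b\{L^\circ(\xi,v)+\Lambda(t,w)\}\,dt$$

subject to $(\xi(a),\xi(b))\in T_S$ and

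$$\xi'=A\xi+Bv+f(t,x_*,w)-x_*',\qquad v\in\mathbb B,\quad w\in\mathbb R^m.$$

Take an admissible process with summable integrand, and let $\varepsilon>0$. Define $K:=v\xi^T/|\xi|^2$ where $|\xi|>\varepsilon$, and $K:=0$ elsewhere. Let $(p,1)$ be a multiplier for this $K$. By (15), (17) and $[W]$,

$$\begin{aligned}\frac d{dt}\langle p,\xi\rangle&=\langle\zeta,\xi\rangle+\langle p,B(v-K\xi)\rangle+\langle p,f(t,x_*,w)-x_*'\rangle\\&\le L^\circ(\xi,K\xi)+L^\circ(0,v-K\xi)+\Lambda(t,w)\\&\le L^\circ(\xi,v)+2k\varepsilon+\Lambda(t,w).\end{aligned}$$

The last step holds because either $K\xi=v$, or $K=0$ and $|\xi|\le\varepsilon$. Integrating and using $[T]$ gives $J\ge-2k\varepsilon(b-a)$. Hence $J\ge0$, and $(\xi,v,w)=(0,0,u_*)$ is optimal.

Apply Theorem 2 to this problem, written in Mayer form. Its transversality condition is $[T]$, and its Weierstrass condition with $v=0$ is $[W]$. Its Hamiltonian is a function of $(\xi,v)$ plus a function of $w$, and the subdifferential of $L^\circ$ at the origin is $\partial_CL$. The $(\xi,v)$ components of its Euler adjoint equation are therefore (16), as required.

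## 4. Two examples

In the first example, a linear substitution rejects a process that passes Theorems 1 and 2 with a common multiplier. With $n=m=1$, minimize

$$\int_0^1L(x,u)\,dt,\qquad L(x,u):=|u|-3\max\{-|u|,\min\{x,|u|\}\},$$

subject to $x'=u\in\mathbb R$ and $x(0)=0$. We test $x_*=u_*=0$.

We have $L(0,u)=|u|$ and $L(x,0)=0$. Also $L=4|u|$ where $x<-|u|$, so $(0,0)\in\partial_CL(0,0)$. Thus $p\equiv0$, $\lambda_0=1$ is a multiplier satisfying both $[A]$ and $[EA]$.

Now substitute $u=v+x$. Since $L(x,x)=|x|-3x$, the conditions $[A]$, $[T]$ and $[W]$ become

$$-p'\in p+\lambda_0[2,4],\qquad p(1)=0,\qquad|p|\le\lambda_0.$$

Nontriviality lets us take $\lambda_0=1$. Then $p(0)\ge2\int_0^1\exp(t)\,dt>1$, a contradiction. So the process is not optimal, and the converse in Theorem 5 fails without regularity of $L$.

### A second example

We now construct a feedback extremal for which no multiplier satisfies $[EA]$. The endpoint data are affine, and the dynamics are piecewise linear in $(x,u)$ and piecewise constant in $t$. On two time intervals the nonsmooth terms occur in equations that the control does not enter, so the system is not matched.

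Write $r^\pm:=\max\{\pm r,0\}$. For a triple $c=(c_1,c_2,c_3)$ with $c_1<c_2<c_3$, define

$$\gamma^c_1(r):=(|r|,\ c_1r^++c_2r^-),\quad\gamma^c_2(r):=(|r|,\ c_2r^++c_3r^-),\quad\gamma^c_3(r):=(r,\ c_1r^+-c_3r^-).$$

For $i=1,2,3$, the relation $0\in\partial_C\langle(\pi,-1),\gamma_i^c\rangle(0)$ says, respectively, that $\pi\notin(c_1,c_2)$, that $\pi\notin(c_2,c_3)$, and that $\pi\in[c_1,c_3]$. Hence

$$0\in\partial_C\langle(\pi,-1),\gamma^c_i\rangle(0)\ \text{ for }i=1,2,3\quad\Longleftrightarrow\quad\pi\in\{c_1,c_2,c_3\}.\tag{18}$$

We take

$$\varepsilon:=\tfrac1{240},\qquad\beta:=(0,\,8,\,16),\qquad c:=(1+\varepsilon,\ 9+\varepsilon,\ 16+\tfrac34),$$
$$L(x,u):=\max\{20|u|,\ x+12|u|\}.$$

The state is $(x,y,r,s)\in\mathbb R^4$, the control set is $[-1,1]$, and the time interval is $[0,7]$. The dynamics are as follows, where $i=1,2,3$:

$$\begin{array}{llll}(x',y')=\gamma_i^\beta(r),&r'=u,&s'=0&\text{on }(i-1,i),\\(x',y')=(u,L(x,u)),&r'=0,&s'=0&\text{on }(3,4),\\(x',y')=\gamma_i^c(s),&r'=0,&s'=u&\text{on }(3+i,4+i).\end{array}$$

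We minimize $y(7)$, with all four states starting at $0$ and $x(7)=r(7)=s(7)=0$. The reference process is identically zero, and $[T]$ reduces to $p_y(7)=-\lambda_0$.

*No multiplier satisfies $[EA]$.* Suppose one does. Then $p_y\equiv-\lambda_0$. Condition $[W]$ gives $p_r=0$ on $[0,3]$ and $p_s=0$ on $[4,7]$. Elsewhere these components are constant, so both vanish identically. Moreover $p_x$ is constant on $[0,3]$ and on $[4,7]$.

If $\lambda_0=0$, the equation for $p_r$ on $(2,3)$ gives $p_x=0$ there, and hence everywhere. So we may take $\lambda_0=1$. By (18), $p_x(3)$ is one of the $\beta_j$ and $p_x(4)$ is one of the $c_j$. On $(3,4)$, however, $[EA]$ reads

$$(p_x',p_x)\in\partial_CL(0,0)=\operatorname{co}\{(0,\pm20),(1,\pm12)\}.$$

Thus $0\le p_x'\le1$, and $p_x'\le1/2$ wherever $p_x\ge16$. It follows that

$$p_x(4)\in[0,1]\cup[8,9]\cup[16,16+\tfrac12],$$

a set that contains none of the $c_j$.

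*The zero arc is a feedback extremal.* Let $g$ be any feedback. For $t\in(3,4)$ we have $g=(g_1,g_2,0,0)$, and $g_2\ge L(x,g_1)$ by convexity. Let $\mathcal J(t)$ be the generalized Jacobian of $g(t,\cdot)$ at $0$, so that $\partial_C\langle P,g(t,\cdot)\rangle(0)=\mathcal J(t)^TP$ for every vector $P$ (Clarke, 1983, Section 2.6). Put

$$P(\pi):=(\pi,-1,0,0),\qquad\xi(\pi):=(1,\pi,0,0),$$
$$\sigma(t,\pi):=\max_{M\in\mathcal J(t)}\ -\langle P(\pi),M\xi(\pi)\rangle.$$

The definition of $L$ gives

$$\langle P(\pi),g\rangle\le0\ \text{ if }|\pi|\le20,\qquad\langle P(\pi),g\rangle\le-x\ \text{ if }|\pi|\le12.\tag{19}$$

For $|\pi|\le20$, the first inequality shows that $0\in\mathcal J(t)^TP(\pi)$, and so $\sigma(t,\pi)\ge0$.

We claim that whenever $\pi_1\in[0,2]$, $\pi_2\in[8,10]$ and $\pi_3\in[16,17]$, the numbers $\sigma_j:=\sigma(t,\pi_j)$ satisfy

$$\sigma_3-1\ \ge\ -30\,[(\sigma_1-1)+(\sigma_2-1)].\tag{20}$$

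Write $\xi_j:=\xi(\pi_j)$. Then $\xi_2=(1-\theta)\xi_1+\theta\xi_3$ with $1/3<\theta<1$. Along a common sequence $\tau\downarrow0$, take limits

$$a_1:=\lim\frac{g(t,\tau(1-\theta)\xi_1)}{\tau(1-\theta)},\qquad a_2:=\lim\frac{g(t,\tau\xi_2)}{\tau}.$$

The mean value theorem and the upper semicontinuity of the generalized Jacobian give

$$a_1\in\mathcal J(t)\xi_1,\qquad a_2\in\mathcal J(t)\xi_2,\qquad a_2-(1-\theta)a_1\in\theta\,\mathcal J(t)\xi_3.$$

In terms of the affine functions $h_j(\pi):=-\langle P(\pi),a_j\rangle-1$, these inclusions imply

$$\sigma_j-1\ge h_j(\pi_j)\quad(j=1,2),\qquad\theta(\sigma_3-1)\ge h_2(\pi_3)-(1-\theta)h_1(\pi_3).$$

By (19), $h_j\ge0$ on $[-12,12]$, which contains $[\pi_j-2,\pi_j+2]$. The slope of $h_j$ is therefore at most $h_j(\pi_j)/2$ in absolute value, so $|h_j(\pi_3)|\le10\,h_j(\pi_j)$. Since $\theta>1/3$, (20) follows.

The function $\sigma$ is measurable in $t$ and locally Lipschitz in $\pi$, uniformly in $t$. Let $\pi_j(\cdot)$ solve

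$$\pi'=\sigma(t,\pi),\qquad\pi(3)=\beta_j.$$

Suppose that no $\pi_j$ reaches $c_j$ during $[3,4]$. Then $\pi_j(t)\in[\beta_j,c_j)$ throughout, and integrating (20) gives

$$-\tfrac14>\int_3^4\big(\sigma(t,\pi_3(t))-1\big)\,dt>-60\varepsilon=-\tfrac14,$$

which is impossible. So some $\pi_j$ reaches $c_j$, for the first time at $t_1\le4$.

Let $\pi$ equal this $\pi_j$ on $[3,t_1]$, and $c_j$ on $[t_1,4]$. Before $t_1$, choose a measurable $M(t)\in\mathcal J(t)$ attaining $\sigma(t,\pi(t))$, and put $\omega:=M^TP(\pi)$. After $t_1$, put $\omega:=0$. In both cases

$$\omega\in\partial_C\langle P(\pi),g(t,\cdot)\rangle(0),\qquad\pi'=-\omega_1-\pi\omega_2.$$

Let $\mu>0$ solve $\mu'=\omega_2\mu$ with $\mu(4)=1$. On $[3,4]$ define

$$p_x:=\mu\pi,\qquad p_y:=-\mu,\qquad p_r(t):=-\int_3^t\mu\omega_3,\qquad p_s(t):=\int_t^4\mu\omega_4.$$

Then $-p'=\mu\omega$. Since the last two components of $g$ vanish, $[A_g]$ holds on $[3,4]$. Condition $[W]$ holds there because $|\pi|\le20$.

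Extend $p$ by constants to $[0,3]$ and $[4,7]$. On $[0,3]$ a feedback can alter only the equation for $r$, and $p_r=0$. On $[4,7]$ it can alter only the equation for $s$, and $p_s=0$. So $[W]$ holds on both intervals. Since $\pi(3)=\beta_j$ and $\pi(4)=c_j$, (18) gives $[A_g]$ there as well. Finally $p_y(7)=-1$, so $(p,1)$ is a multiplier.

Theorem 2 thus shows that the zero process is not optimal, although it satisfies the normal form of Clarke's maximum principle for every feedback.
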